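\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\X}{\mathcal X}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\title{Billock--Tsou Rings in Nonlinear Neural Fields:\\ a Generic Far-Field Criterion and a Critical Flicker Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Billock--Tsou illusion, a fan shown at the centre of a flickering field is seen surrounded by concentric rings. Simulations of Amari-type neural fields suggest that this requires an asymmetric firing rate function. We prove such a criterion for the pattern far from the stimulus, measured relative to the uniform response to the flicker. The kernel is a difference of Gaussians, the coupling lies in a range where the response is unique, and the input need not be small. Odd firing rates never produce stationary rings. Every non-odd analytic firing rate with positive bounded slope does, for all contrasts and couplings outside discrete sets, provided the flicker is absent or faster than a critical frequency. Below that frequency, for balanced kernels and almost all parameters, these firing rates give rings that travel towards the stimulus. The critical frequency and the width of the stationary rings are determined by the kernel and the time-averaged gain. For non-smooth firing rates we obtain rings in two cases: at weak coupling under an explicit condition, and, for bounded non-odd rates without flicker, at every admissible coupling after altering the fan on arbitrarily small discs.
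\end{abstract}

\section{Introduction}

Neural fields \cite{Amari} have been used to explain geometric visual percepts since the work of Ermentrout and Cowan \cite{EC}. In the primary visual cortex, a point of the visual field is represented by the logarithm $x_1$ of its eccentricity and by its polar angle $x_2$. Fans become horizontal stripes and concentric rings become vertical stripes. Billock and Tsou \cite{BT} found that a central fan makes a flickering surround appear filled with rings. In cortical terms, stripes imposed on a half-plane induce orthogonal stripes on the other half-plane.

We study this effect for the Amari-type equation
\begin{equation}\label{eq:NF}
\frac{\partial u}{\partial t}=-u+\mu\,\omega*f(u)+I,\qquad x\in\R^2,
\end{equation}
where $\omega$ is a difference of Gaussians, $\mu$ is the coupling strength, $f$ is the firing rate function, and $I$ consists of a fan on $\{x_1<0\}$ and of uniform flicker on $\{x_1>0\}$.

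Nicks et al.\ \cite{Nicks} explained orthogonal responses through amplitude equations near a Turing bifurcation, with a state-dependent input that fills the cortex. They treated localized inputs numerically. For \eqref{eq:NF} with a static input, Tamekue, Prandi and Chitour proved that a linear $f$ accounts for the related MacKay effect \cite{TPCmackay} but not for the Billock--Tsou effect \cite{TPCorigins}. Their simulations suggested that $f$ must be asymmetric, and they posed the problem of recovering this theoretically \cite[Section~6]{TPCorigins}. In \cite{TPCrepro} they ruled out several families of piecewise linear functions and treated the remaining ones by numerical analysis. Bolelli and Prandi \cite{BP} included the flicker. They proved convergence to a periodic state, analysed the linear equation through the poles of its resolvent, and simulated the illusion. They left open how the nonlinear effect depends on $f$, on the kernel and on the flicker frequency. To our knowledge, \eqref{eq:NF} has not been proved to turn such a fan into rings for any $f$.

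We address these questions for the far field, that is, for the behaviour as $x_1\to+\infty$ of the periodic state minus the uniform response to the flicker. Throughout, $f$ is nondecreasing and $1$-Lipschitz, it is $C^2$ with positive slope near the range of that uniform response, and $\mu\|\hat\omega\|_\infty<1$. There is no smallness assumption on the input.

The main result is Theorem~\ref{thm:main}. If $f$ is odd, stationary rings never appear. If $f$ is analytic, has positive slope and is not odd, they appear for all contrasts and couplings outside discrete sets, provided the flicker is absent or its frequency exceeds a critical value $\lambda_c$. For balanced kernels this threshold is sharp: below it, for almost all parameters, the rings travel towards the stimulus (Theorem~\ref{thm:slow}). For non-smooth $f$ we obtain rings at weak coupling under an explicit condition (Corollary~\ref{cor:weak}). For bounded non-odd $f$ and no flicker, we also obtain them at every admissible coupling, after altering the fan on arbitrarily small discs (Theorem~\ref{thm:every}).

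The mechanism is the following. Far from the stimulus, the state is a sum of damped waves, and isotropy makes the waves independent of $x_2$ the least damped. The fan contains no such component, but an asymmetric $f$ creates one by rectification. Three facts turn this into a proof. First, a change of time removes the flicker from the linearised equation and leaves only a mean gain. Second, the least damped poles can be located for every kernel in our class, and they are separated from the decay rates of the nonlinear terms. Third, the amplitude of the leading wave is analytic in the parameters and has a computable weak-coupling limit.

The use of residues for \eqref{eq:NF} comes from \cite{TPCmackay,BP}. Exponential weights and contour shifts are standard for nonlocal equations \cite{MP,FS}. Linearisation around a flickering background was used for a two-population model in \cite{RSE}.

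\subsection{Structure of the paper}

Section~\ref{sec:model} introduces the model, its periodic state and the notion of ring pattern. Section~\ref{sec:far} derives the nonlinear far-field expansion. The description of the poles on which it rests is proved in Appendix~\ref{app}. Section~\ref{sec:amp} studies the amplitudes in this expansion, and Section~\ref{sec:BT} applies the results to the illusion.

\subsection*{Notation}

We write $\hat\omega(\xi)=\int\omega(x)e^{-i\langle x,\xi\rangle}dx$, and $H$ is the Heaviside function. Given $q,\lambda>0$, let
\[
L=2\pi/q,\qquad T=2\pi/\lambda,\qquad \mathcal C=\R\times(\R/L\Z),\qquad \G=\mathcal C\times(\R/T\Z).
\]
Functions on $\G$ are identified with functions of $(x_1,x_2,t)$ that are periodic in $x_2$ and $t$. For $s\ge0$, the space $\X_s$ consists of those with
\[
\|h\|_{(s)}:=\|\max(1,e^{sx_1})\,h\|_\infty<\infty .
\]
The inverse of $1+\partial_t$ on bounded functions is $Rh(t)=\int_0^\infty e^{-t'}h(t-t')\,dt'$. The constant $C$ may change from line to line.

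\section{Neural field model with localized input and flicker}\label{sec:model}

We make the following assumptions.
\begin{enumerate}
\item The kernel is
\[
\omega(x)=\frac{e^{-|x|^2/2\sigma_1^2}}{2\pi\sigma_1^2}-k\,\frac{e^{-|x|^2/2\sigma_2^2}}{2\pi\sigma_2^2},\qquad 0<\sigma_1<\sigma_2,\quad 1\le k<\sigma_2^2/\sigma_1^2 .
\]
It is called \emph{balanced} if $k=1$.
\item The function $f$ is nondecreasing and $1$-Lipschitz, and $f(0)=0$.
\item The coupling satisfies $0<\mu<\mu_1:=1/\|\hat\omega\|_\infty$.
\item For some $P\in L^\infty(\mathcal C)$ and $b\ge0$, the input is
\[
I(x,t)=H(-x_1)P(x)+bH(x_1)\cos(\lambda t).
\]
The \emph{fan of contrast $a$} is $P(x)=a\cos(qx_2)$.
\end{enumerate}

\begin{remark}
The range considered in \cite{BP,TPCrepro} is $\mu<\mu_0:=1/\|\omega\|_1$, and $\mu_0<\mu_1$. If $k=1$ and $f'(0)=1$, then $\mu_1$ is the Turing threshold. A peripheral stimulus with central flicker reduces to our setting by the reflection $x_1\mapsto-x_1$.
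\end{remark}

\subsection{The periodic state}

The next statement combines the contraction argument of \cite{BP} with a weighted form of the $L^2$ estimate in \cite[Theorem~3.3]{TPCmackay}. For $\beta\in\X_0$ with $|\beta|\le1$, put $K_\beta h=\mu R\,\omega*(\beta h)$.

\begin{proposition}\label{prop:state}
Equation \eqref{eq:NF} has a unique solution $u^\star\in\X_0$. It attracts every solution with bounded initial datum, uniformly in $x$. Moreover, $\Id-K_\beta$ is invertible on $\X_0$, with a bound independent of $\beta$.
\end{proposition}

\begin{proof}
Let $e_y(x)=e^{-\epsilon|x-y|}$. Since $|e_y(x)-e_y(z)|\le(e^{\epsilon|x-z|}-1)e_y(z)$, Plancherel's identity and Young's inequality give
\[
\mu\|e_y\,(\omega*h)\|_2\le\vartheta\|e_yh\|_2,\qquad
\vartheta:=\mu\|\hat\omega\|_\infty+\mu\|(e^{\epsilon|\cdot|}-1)\omega\|_1 .
\]
Fix $\epsilon>0$ such that $\vartheta<1$. By the Cauchy--Schwarz inequality, $|\omega*h(y)|\le C\|e_yh\|_2$. With $[h]_y=\esssup_t\|e_yh(\cdot,t)\|_2$, it follows that
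\begin{equation}\label{eq:basic}
[\mu R\,\omega*h]_y\le\vartheta[h]_y,\qquad |R\,\omega*h(y,t)|\le C[h]_y,\qquad [h]_y\le C\|h\|_\infty .
\end{equation}
Hence the $j$-th iterates of $u\mapsto R(\mu\,\omega*f(u)+I)$ and of $K_\beta$ have Lipschitz constant at most $C\vartheta^j$ on $\X_0$. This gives existence, uniqueness and invertibility. For any other solution $u$, variation of constants and Gronwall's lemma give $\sup_y\|e_y(u-u^\star)(t)\|_2\le Ce^{-(1-\vartheta)t}$. A second use of variation of constants, with the pointwise bound on $\omega*h$, gives uniform convergence.
\end{proof}

The same proof applies to the uniform input $b\cos(\lambda t)$. The resulting state $U$ is independent of $x$ by uniqueness, and we call it the \emph{background}. It satisfies
\[
U=U_0+\mu(1-k)Rf(U),\qquad U_0(t)=B\cos(\lambda t-\arctan\lambda),\qquad B=\frac b{\sqrt{1+\lambda^2}} .
\]
In particular $U=0$ if $b=0$. From now on we also assume the following.
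\begin{enumerate}\setcounter{enumi}{4}
\item On a neighbourhood of the range of $U$, the function $f$ is $C^2$ and $f'>0$.
\end{enumerate}
We call $f$ \emph{analytic} if it is real-analytic with $f'>0$ on all of $\R$. In that case assumption~5 is automatic.

Define the \emph{mean gain} $g$ and the \emph{intrinsic time} $\tau$ by
\begin{equation}\label{eq:gain}
m(t)=f'(U(t)),\qquad \bar m=\frac1T\int_0^Tm,\qquad g=\mu\bar m,\qquad \tau(t)=\frac1{\bar m}\int_0^tm .
\end{equation}
Then $0<g<1/\max\hat\omega$, and $\tau$ is a diffeomorphism of $\R$ such that $\tau(t)-t$ is $T$-periodic. We decompose
\[
u^\star=U+V+r,\qquad V=H(-x_1)(P-U_0),
\]
so that $u^\star-U=r$ on $\{x_1>0\}$. The function $r$ solves
\begin{equation}\label{eq:r}
r=\mu R\,\omega*\big(f(u^\star)-f(U)\big)=\mu R\,\omega*(mr+Q),\qquad Q:=f(u^\star)-f(U)-mr .
\end{equation}
By assumptions 2 and 5, $Q$ is bounded and
\begin{equation}\label{eq:quad}
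|Q|\le Cr^2\quad\text{on }\{x_1>0\}.
\end{equation}

\subsection{Ring patterns}

\begin{definition}
Let $\ell\ge0$ be an integer and let $\gamma,\eta>0$. The state $u^\star$ \emph{displays rings} of order $\ell$ and exponent $\gamma+i\eta$ if there are $c_0,\delta>0$ and $\phi\in\R$ such that
\[
u^\star(x,t)-U(t)=e^{\tau(t)-t}e^{-\gamma x_1}\Big[c_0\cos\big(\eta x_1+\ell\lambda\tau(t)+\phi\big)+O(e^{-\delta x_1})\Big]
\]
as $x_1\to+\infty$. The remainder bound must be uniform in $(x_2,t)$ and must also hold for its gradient in $x$. The rings are \emph{stationary} if $\ell=0$.
\end{definition}

By the implicit function theorem, the zero set of $u^\star-U$ then consists, for large $x_1$, of disjoint graphs over $x_2$. They are exponentially close to vertical lines spaced by the \emph{width} $\pi/\eta$, and the sign alternates between them. In the binary representation of \cite{BP,TPCrepro}, these are black and white concentric rings in the visual field. If $\ell\ge1$, they move towards the stimulus with mean speed $\ell\lambda/\eta$. If $\ell=0$ and $k=1$, the time average of $u^\star$ itself shows the same rings, because $U$ has mean zero.

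We call $P$ \emph{antisymmetric} if $P(x_1,x_2+L/2)=-P(x)$. Fans are antisymmetric. The following is an instance of the equivariance principle used in \cite{TPCorigins,BP}.

\begin{proposition}\label{prop:odd}
If $f$ is odd and $P$ is antisymmetric, then $u^\star$ does not display stationary rings.
\end{proposition}

\begin{proof}
The shift $(x_2,t)\mapsto(x_2+L/2,t+T/2)$ changes the sign of $I$ and of $b\cos(\lambda t)$. By uniqueness it changes the sign of $u^\star$ and of $U$. So there is no $x_1$ at which $u^\star-U$ is positive for all $(x_2,t)$.
\end{proof}

\section{Far field of the periodic state}\label{sec:far}

\subsection{The principal pole}

Convolution with $\omega$ multiplies $e^{-\kappa x_1}$ by
\[
W(\kappa)=e^{\sigma_1^2\kappa^2/2}-ke^{\sigma_2^2\kappa^2/2}.
\]
Thus $e^{-\kappa x_1-i\nu t}$ solves $\partial_th=-h+g\,\omega*h$ exactly when
\begin{equation}\label{eq:disp}
gW(\kappa)=1-i\nu .
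\end{equation}

\begin{theorem}\label{thm:pole}
Let $0<g<1/\max\hat\omega$. For $\nu\ge0$, equation \eqref{eq:disp} has a simple root $\kappa_\nu=\gamma_\nu+i\eta_\nu$, with $\gamma_\nu,\eta_\nu>0$, which is real-analytic in $(g,\nu)$ and has the following properties.
\begin{enumerate}
\item[(i)] For real $\nu$, no root of \eqref{eq:disp} has a real square. Every root with $0\le\Re\kappa\le\gamma_0$ is either $\kappa_\nu$, with $\nu\ge0$, or $\overline{\kappa_{-\nu}}$, with $\nu\le0$.
\item[(ii)] There is $\nu_*>0$ such that $\gamma_\nu$ decreases strictly on $[0,\nu_*]$ and then increases strictly to $+\infty$. Hence there is a unique $\lambda_c=\lambda_c(g)>\nu_*$ with $\gamma_{\lambda_c}=\gamma_0$.
\item[(iii)] The minimum $\gamma_*:=\gamma_{\nu_*}$ satisfies $\gamma_0<2\gamma_*$.
\item[(iv)] As functions of $g$, $\gamma_0$ is strictly decreasing, $\eta_0$ is strictly increasing and $\lambda_c$ is bounded. Moreover $\gamma_0\to0$ as $g\to1/\max\hat\omega$.
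\item[(v)] As $g\to0$ we have $\lambda_c\to0$ and $\gamma_*/\gamma_0\to1$, and for fixed $\nu$,
\[
\gamma_\nu^2=\frac2{\sigma_2^2}\log\frac{|1-i\nu|}{kg}+o(1),\qquad \eta_\nu\to0 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. We call $\lambda_c$ the \emph{critical frequency}. Let $\underline\gamma$ be the minimum of $\gamma_{\ell\lambda}$ over the integers $\ell\ge0$, and let $\mathcal L$ be the set of minimizers. Then $\gamma_*\le\underline\gamma\le\gamma_0$, and by (ii),
\begin{equation}\label{eq:L}
\mathcal L=\{0\}\ \text{ if }\lambda>\lambda_c,\qquad 0\notin\mathcal L\ \text{ if }\lambda<\lambda_c .
\end{equation}
If $b=0$, the state is independent of $t$ and of $\lambda$. In that case we take $\lambda>\sup_g\lambda_c(g)$.

\subsection{Linearisation around the flickering background}

For $Q\in\X_s$ with $s>\gamma_{\ell\lambda}$, define
\begin{equation}\label{eq:A}
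A_\ell[Q]=\frac1{LT}\int_{\G}e^{\kappa_{\ell\lambda}x_1}\,e^{t-(1-i\ell\lambda)\tau(t)}\,Q(x,t)\,dx\,dt .
\end{equation}

\begin{lemma}\label{lem:lin}
Let $h\in\X_0$ and $Q\in\X_s$ be real functions such that $h=\mu R\,\omega*(mh+Q)$.
\begin{enumerate}
\item[(i)] If $s<\gamma_*$, then $\|h\|_{(s)}\le C\|Q\|_{(s)}$.
\item[(ii)] If $s>\underline\gamma$, there is $s'>\underline\gamma$ such that
\begin{equation}\label{eq:exp}
h=\frac{2e^{\tau(t)-t}}{\bar m}\,\Re\sum_{\ell\in\mathcal L}\frac{W(\kappa_{\ell\lambda})}{W'(\kappa_{\ell\lambda})}\,A_\ell[Q]\,e^{-\kappa_{\ell\lambda}x_1-i\ell\lambda\tau(t)}+O(e^{-s'x_1}).
\end{equation}
The gradient in $x$ of the remainder satisfies the same bound.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Removing the flicker.} Define $\tilde h,\tilde Q$ on $\G$ by
\[
\tilde h(x,\tau(t))=e^{t-\tau(t)}h(x,t),\qquad \tilde Q(x,\tau(t))=e^{t-\tau(t)}Q(x,t)/m(t).
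\]
The equation $\partial_th+h=\mu\,\omega*(mh+Q)$ becomes $\partial_\tau\tilde h+\tilde h=g\,\omega*(\tilde h+\tilde Q)$. Denote convolution on $\G$ by $\star$, and let $E\in L^1(\G)$ be the kernel of the operator $gR\,\omega*$. Then
\begin{equation}\label{eq:auto}
\tilde h=E\star(\tilde h+\tilde Q).
\end{equation}
Both $E$ and $\nabla_xE$ are integrable against every exponential of $x_1$. Convolution with $E$ multiplies $e^{-\kappa x_1+inqx_2-i\ell\lambda\tau}$, where $n,\ell\in\Z$, by
\[
\hat E_{n,\ell}(\kappa)=\frac{g\,W\big(\sqrt{\kappa^2-n^2q^2}\big)}{1-i\ell\lambda}.
\]
This is an entire function of $\kappa$. On every vertical strip of finite width,
\begin{equation}\label{eq:Ebound}
|\hat E_{n,\ell}(\kappa)|\le C(1+|\ell|)^{-1}e^{-\sigma_1^2(n^2q^2+(\Im\kappa)^2)/2}.
\end{equation}

\textbf{Step 2: The poles.} By \eqref{eq:Ebound}, each such strip contains finitely many triples $(\kappa,n,\ell)$ with $\hat E_{n,\ell}(\kappa)=1$. For such a triple, $\kappa'=\sqrt{\kappa^2-n^2q^2}$ solves \eqref{eq:disp} with $\nu=\ell\lambda$. Theorem~\ref{thm:pole}(i) gives $|\Re\kappa'|\ge\underline\gamma$ and $\kappa'^2\notin\R$. The quantity $2(\Re\sqrt z)^2=|z|+\Re z$ is strictly increasing in $\Re z$ when $\Im z\neq0$. Therefore $|\Re\kappa|>\underline\gamma$ if $n\ne0$. The only triples with $0\le\Re\kappa\le\underline\gamma$ are thus $(\kappa_{\ell\lambda},0,\ell)$ and $(\overline{\kappa_{\ell\lambda}},0,-\ell)$, with $\ell\in\mathcal L$.

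\textbf{Step 3: The resolvent.} If $\varsigma\in\R$ is not the real part of a pole, set
\[
G^\varsigma(x,\tau)=\frac1{2\pi iLT}\sum_{n,\ell\in\Z}\int_{\varsigma-i\infty}^{\varsigma+i\infty}\frac{\hat E_{n,\ell}(\kappa)^2}{1-\hat E_{n,\ell}(\kappa)}\,e^{-\kappa x_1+inqx_2-i\ell\lambda\tau}\,d\kappa .
\]
By \eqref{eq:Ebound}, this converges absolutely and $|G^\varsigma|+|\nabla_xG^\varsigma|\le Ce^{-\varsigma x_1}$. By Cauchy's theorem $G^\varsigma$ is locally constant in $\varsigma$. Hence $e^{\varsigma x_1}G^\varsigma$ and $e^{\varsigma x_1}\nabla_xG^\varsigma$ are integrable, and so is $e^{\varsigma|x_1|}G^0$ for $0\le\varsigma<\gamma_*$. Taking Fourier transforms shows that convolution with $\delta_0+E+G^0$ inverts convolution with $\delta_0-E$. So \eqref{eq:auto} gives
\[
\tilde h=(E+G^0)\star\tilde Q,
\]
and (i) follows.

For (ii), choose $s'\in(\underline\gamma,s)$ such that no pole has real part in $(\underline\gamma,s']$. At the poles found in Step 2, the residue of $\hat E^2/(1-\hat E)$ is $-W/W'$. Hence
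\[
G^0=G^{s'}+\frac2{LT}\,\Re\sum_{\ell\in\mathcal L}\frac{W(\kappa_{\ell\lambda})}{W'(\kappa_{\ell\lambda})}\,e^{-\kappa_{\ell\lambda}x_1-i\ell\lambda\tau}.
\]
Since $e^{s'x_1}\tilde Q$ is bounded, $(E+G^{s'})\star\tilde Q$ and its gradient are $O(e^{-s'x_1})$. The remaining terms give \eqref{eq:exp}, because $\tilde Q\,d\tau=\bar m^{-1}e^{t-\tau}Q\,dt$.
\end{proof}

\begin{corollary}\label{cor:inv}
Let $0\le s<\gamma_*$, $|\beta|\le1$ and $\beta-m\in\X_s$. Then $\Id-K_\beta$ is invertible on $\X_s$, and its inverse has norm at most $C(1+\|\beta-m\|_{(s)})$.
\end{corollary}

\begin{proof}
Let $z\in\X_s$ and write $(\Id-K_\beta)^{-1}z=z+h$ in $\X_0$. Then $\|h\|_\infty\le C\|z\|_\infty$ by Proposition~\ref{prop:state}, and $h=\mu R\,\omega*\big(mh+(\beta-m)h+\beta z\big)$. Apply Lemma~\ref{lem:lin}(i).
\end{proof}

\subsection{The nonlinear expansion}

From here on $r$ and $Q$ are those of \eqref{eq:r}, and $A_\ell=A_\ell[Q]$.

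\begin{theorem}\label{thm:far}
Under assumptions 1--5, $r\in\X_s$ and $Q\in\X_{2s}$ for every $s<\gamma_*$. In particular $A_\ell$ is defined whenever $\gamma_{\ell\lambda}<2\gamma_*$, which includes $\ell=0$ and $\ell\in\mathcal L$. Expansion \eqref{eq:exp} holds for $h=r$. If $\mathcal L=\{\ell\}$ and $A_\ell\neq0$, then $u^\star$ displays rings of order $\ell$ and exponent $\kappa_{\ell\lambda}$.
\end{theorem}

\begin{proof}
By \eqref{eq:basic} and \eqref{eq:r}, $[r]_y\le\vartheta([r]_y+[V]_y)$, and therefore $|r(y,t)|\le C[V]_y$. Since $V$ vanishes on $\{x_1>0\}$, this gives $r\in\X_{\epsilon/2}$. If $r\in\X_s$, then $Q\in\X_{2s}$ by \eqref{eq:quad}, and Lemma~\ref{lem:lin}(i) gives $r\in\X_{s'}$ for all $s'<\min(2s,\gamma_*)$. Iterating proves the first claim. Theorem~\ref{thm:pole}(iii) gives $\underline\gamma\le\gamma_0<2\gamma_*$, so Lemma~\ref{lem:lin}(ii) applies. The last claim follows because $W(\kappa_{\ell\lambda})\ne0$.
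\end{proof}

\section{The amplitude of the rings}\label{sec:amp}

The amplitude $A_\ell$ depends on the nonlinear state in the whole plane. To show that it is not zero, we compute it at weak coupling and then continue it analytically.

\subsection{Weak coupling}

Suppose that $P$ depends only on $x_2$, and that $f$ is $C^2$ with $f'>0$ near $[-B,B]$. Let $\langle f(P)\rangle$ be the mean of $f(P)$, and let $\tau_0$ be given by \eqref{eq:gain} with $U_0$ in place of $U$. Define
\begin{equation}\label{eq:rho}
\rho_\ell=\frac1T\int_0^Te^{t-(1-i\ell\lambda)\tau_0(t)}\big(\langle f(P)\rangle-f(U_0(t))\big)\,dt .
\end{equation}
These numbers depend only on $f$ and on the input. The two terms in the bracket come from the stimulus and from the edge of the flickering region. Without flicker, $\rho_0=\langle f(P)\rangle$.

\begin{proposition}\label{prop:weak}
Fix $\ell\ge0$ and all data except $\mu$. For small $\mu$, assumption 5 holds and $A_\ell$ is defined. Moreover $\kappa_{\ell\lambda}A_\ell\to\rho_\ell$ as $\mu\to0$.
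\end{proposition}

\begin{proof}
As $\mu\to0$, we have $U\to U_0$ uniformly. So assumption 5 holds, the constant in \eqref{eq:quad} is uniform, $\tau\to\tau_0$ uniformly, and $g/\mu$ has a positive limit. Write $\kappa=\kappa_{\ell\lambda}$ and $\gamma=\Re\kappa$. By Theorem~\ref{thm:pole}(v),
\[
\gamma^2\sim\gamma_*^2\sim2\sigma_2^{-2}\log(1/\mu),\qquad |\kappa|/\gamma\to1 .
\]
Thus $A_\ell$ is defined for small $\mu$, and $s=3\gamma/4$ is smaller than $\gamma_*$. The norm $\|e^{sx_1}r\|_\infty$ is finite by Theorem~\ref{thm:far}, and \eqref{eq:r} gives
\[
\|e^{sx_1}r\|_\infty\le\mu(1+k)e^{\sigma_2^2s^2/2}\big(\|e^{sx_1}r\|_\infty+\|V\|_\infty\big).
\]
The prefactor is $\mu^{7/16+o(1)}$, so $\|e^{sx_1}r\|_\infty\to0$. The same inequality with $s=0$ gives $\|r\|_\infty\to0$.

By \eqref{eq:quad}, the region $\{x_1>0\}$ contributes $o(1)\,|\kappa|\int_0^\infty e^{-\gamma x_1/2}dx_1=o(1)$ to $\kappa A_\ell$. On $\{x_1<0\}$ we have $u^\star=P+(U-U_0)+r$, so $Q\to f(P)-f(U_0)$ uniformly. The claim follows because $\kappa\int_{-\infty}^0e^{\kappa x_1}dx_1=1$ and $|\kappa|\int_{-\infty}^0e^{\gamma x_1}dx_1\to1$.
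\end{proof}

\subsection{Analytic dependence on the parameters}

\begin{proposition}\label{prop:an}
Let $f$ be analytic and $P=a\cos(qx_2)$. Then $g$ is a real-analytic function of $(\mu,a,b,\lambda)$, and so is $A_\ell$ on the open set where $\gamma_{\ell\lambda}<2\gamma_*$. In particular $A_0$ is real-analytic in $\mu$ on all of $(0,\mu_1)$.
\end{proposition}

\begin{proof}
Use $\lambda t$ as the time variable, so that the spaces do not depend on $\lambda$. Then $R$ is convolution with $t\mapsto\lambda^{-1}e^{-t/\lambda}$, which is an analytic function of $\lambda$ with values in $L^1(0,\infty)$. Superposition with a real-analytic function is analytic on real $L^\infty$, since the function extends holomorphically near each compact set. By Proposition~\ref{prop:state} and the analytic implicit function theorem, $U$ is analytic in the parameters. Hence so are $m$, $g$, $\tau-t$ and $\kappa_{\ell\lambda}$.

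Near a given parameter value, fix $s$ with $\gamma_{\ell\lambda}/2<s<\gamma_*$. By Taylor's formula,
\[
f(U+v)-f(U)=mv+v^2f_2(U,v),
\]
with $f_2$ real-analytic on $\R^2$. The map $(U,v)\mapsto v^2f_2(U,v)$ is analytic from $\X_0\times\X_s$ to $\X_{2s}$. So \eqref{eq:r}, with $v=V+r$, is an analytic equation for $r\in\X_s$. Its derivative in $r$ is $\Id-K_\beta$, where $\beta=f'(u^\star)$ and $\beta-m\in\X_s$. This operator is invertible by Corollary~\ref{cor:inv}. The implicit function theorem gives an analytic branch in $\X_s$, which is the periodic state by uniqueness.

It follows that $Q=mV+v^2f_2(U,v)$ is analytic with values in $\X_{2s}$. The functional \eqref{eq:A} on $\X_{2s}$ is also analytic in the parameters, because $0<\Re\kappa_{\ell\lambda}<2s$. The last claim follows from Theorem~\ref{thm:pole}(iii).
\end{proof}

\section{Application to the Billock--Tsou illusion}\label{sec:BT}

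For the fan of contrast $a$, we have $\langle f(P)\rangle=\bar f(a):=\frac1{2\pi}\int_0^{2\pi}f(a\cos\theta)\,d\theta$.

\subsection{Stationary rings}

\begin{theorem}\label{thm:main}
Under assumptions 1--4, let $f$ be analytic and $P=a\cos(qx_2)$. Fix the kernel and $q,b,\lambda$.
\begin{enumerate}
\item[(i)] If $f$ is odd, then $u^\star$ does not display stationary rings for any $a$ and $\mu$.
\item[(ii)] If $f$ is not odd, then for every $a$ outside a closed discrete subset of $\R$ there is a set $\mathcal M\subset(0,\mu_1)$, with no accumulation point in $[0,\mu_1)$, such that the following holds. If $\mu\notin\mathcal M$, and if $b=0$ or $\lambda>\lambda_c(g)$, then $u^\star$ displays stationary rings with exponent $\kappa_0(g)$.
\end{enumerate}
In particular, only finitely many couplings in the range $\mu\le\mu_0$ belong to $\mathcal M$.
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:odd}. In case (ii), $f$ has a nonzero Taylor coefficient of positive even order at $0$. So the real-analytic function $\bar f$ is not constant. By \eqref{eq:rho}, $\rho_0=c_1\bar f(a)-c_2$, where $c_1>0$ and $c_2$ do not depend on $a$. Thus $\rho_0\ne0$ outside a closed discrete set of contrasts.

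Fix $a$ with $\rho_0\neq0$, and let $\mathcal M$ be the zero set of $\mu\mapsto A_0$. This function is analytic on $(0,\mu_1)$ by Proposition~\ref{prop:an}, and it has no zeros near $0$ by Proposition~\ref{prop:weak}. Hence $\mathcal M$ has no accumulation point in $[0,\mu_1)$. We conclude by \eqref{eq:L} and Theorem~\ref{thm:far}.
\end{proof}

Since $\lambda_c$ is bounded, the frequency condition holds for all $\mu$ once $\lambda$ exceeds a constant that depends only on the kernel.

\begin{remark}
The shifted sigmoid $f(s)=(1+e^{s_0-s})^{-1}-(1+e^{s_0})^{-1}$, with $s_0>0$, was used in the simulations reported in \cite{TPCorigins}. It satisfies
\[
f(s)+f(-s)=\frac{\sinh s_0}{1+\cosh s_0}-\frac{\sinh s_0}{\cosh s+\cosh s_0}>0\qquad(s\ne0).
\]
So without flicker the only exceptional contrast is $a=0$.
\end{remark}

\subsection{Non-smooth firing rates}

\begin{corollary}\label{cor:weak}
Let $P$ depend only on $x_2$, and let $f$ be $C^2$ with $f'>0$ near $[-B,B]$. If $\rho_0\ne0$, then $u^\star$ displays stationary rings for all sufficiently small $\mu$. This applies to the fan of contrast $a$ and to $f_{M,\alpha}(s)=\max\{-M,\min\{1,\alpha s\}\}$, with $M,\alpha>0$, whenever
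\[
M\ne1\qquad\text{and}\qquad \alpha B<\min\{1,M\}<\alpha|a| .
\]
\end{corollary}

\begin{proof}
For small $\mu$, we have $\lambda>\lambda_c(g)$ by Theorem~\ref{thm:pole}(v) and $A_0\neq0$ by Proposition~\ref{prop:weak}. So Theorem~\ref{thm:far} applies.

For the example, replace $(f_{M,\alpha},\mu)$ by $(f_{M,\alpha}/\alpha,\alpha\mu)$ to meet assumption 2. This function is linear near $[-B,B]$, so $\tau_0(t)=t$ and $\rho_0=\bar f(a)$. Finally,
\[
f_{M,\alpha}(s)+f_{M,\alpha}(-s)=\min\{1,\alpha|s|\}-\min\{M,\alpha|s|\}
\]
does not change sign and is nonzero at $s=a$. Hence $\bar f(a)\ne0$.
\end{proof}

For $a=1$ and $b=0$, this covers at weak coupling the interior of the range of $(M,\alpha)$ left to numerical analysis in \cite{TPCrepro}. The next result holds at every coupling, but allows small defects in the fan.

\begin{theorem}\label{thm:every}
Under assumptions 1--5, let $b=0$, $a\ne0$, and let $f$ be bounded and not odd. There are $h\in\R$ and $y\in\mathcal C$, with $y_1<0$, such that the stimulus
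\[
P_\varepsilon=a\cos(qx_2)+h\big(\mathbf 1_{\{|x-y|<\varepsilon\}}-\mathbf 1_{\{|x-y'|<\varepsilon\}}\big),\qquad y'=y+(0,L/2),
\]
produces stationary rings for all sufficiently small $\varepsilon>0$.
\end{theorem}

The stimuli $P_\varepsilon$ are antisymmetric. Together with Proposition~\ref{prop:odd}, this gives an exact criterion for bounded $f$, $b=0$ and each $\mu<\mu_1$: some antisymmetric stimulus produces stationary rings if and only if $f$ is not odd.

\begin{proof}
Let $u=V+r$ be the state for the unaltered fan. Here $U=0$ and $m=f'(0)$. If $A_0\ne0$, take $h=0$. So assume $A_0=0$, and fix $s\in(\gamma_0/2,\gamma_*)$.

\textbf{Step 1: The linearisation exists.} The function $r=\mu\,\omega*f(u)$ is real-analytic on $\R^2$, since $\omega$ is a combination of Gaussians. On $\{x_1<0\}$, $u=a\cos(qx_2)+r$ is analytic. It is not constant, for otherwise $r$ would not tend to $0$ as $x_1\to+\infty$. On $\{x_1>0\}$, $u=r$ is either nonconstant or zero. A nonconstant analytic function has nonzero gradient almost everywhere, so it pulls back null sets to null sets. Thus $f$ is differentiable at $u(x)$ for almost every $x$. Put $\beta=f'(u)$; then $\beta-m\in\X_s$.

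\textbf{Step 2: The first variation.} Fix $h$ and $y$, and mark the objects associated with $P_\varepsilon$ by an index $\varepsilon$. Write
\[
f(u_\varepsilon)-f(u)=d_\varepsilon+\beta_\varepsilon(r_\varepsilon-r),\qquad d_\varepsilon=f(V_\varepsilon+r)-f(V+r).
\]
Here $\beta_\varepsilon\in[0,1]$ is the difference quotient of $f$ between $V_\varepsilon+r$ and $V_\varepsilon+r_\varepsilon$, and we set $\beta_\varepsilon=\beta$ where $r_\varepsilon=r$. Let $\omega_y$ be the periodisation in $x_2$ of $\mu\,\omega(\cdot-y)$. Then $z_\varepsilon=(r_\varepsilon-r)/(\pi\varepsilon^2)$ belongs to $\X_s$ and satisfies
\[
(\Id-K_{\beta_\varepsilon})z_\varepsilon=\frac{\mu\,\omega*d_\varepsilon}{\pi\varepsilon^2}\longrightarrow c_1\omega_y+c_2\omega_{y'}\quad\text{in }\X_s,
\]
where $c_1=f(u(y)+h)-f(u(y))$ and $c_2=f(u(y')-h)-f(u(y'))$.

On $\{x_1>0\}$ we have $|\beta_\varepsilon-m|\le C(|r|+|r_\varepsilon|)$. Corollary~\ref{cor:inv} therefore gives $\|z_\varepsilon\|_{(s)}\le C(1+\varepsilon^2\|z_\varepsilon\|_{(s)})$. So $z_\varepsilon$ and $\beta_\varepsilon-m$ are bounded in $\X_s$ for small $\varepsilon$, and $\beta_\varepsilon\to\beta$ almost everywhere. The equation also shows that the $z_\varepsilon$ are uniformly Lipschitz. By compactness and uniqueness, they converge locally uniformly to $(\Id-K_\beta)^{-1}(c_1\omega_y+c_2\omega_{y'})$.

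Since $Q_\varepsilon-Q=d_\varepsilon+(\beta_\varepsilon-m)(r_\varepsilon-r)$, dominated convergence gives
\begin{equation}\label{eq:var}
\frac{L\,A_0[Q_\varepsilon]}{\pi\varepsilon^2}\longrightarrow c_1\varphi(y)+c_2\varphi(y'),\qquad
\varphi(y):=e^{\kappa_0y_1}+\int_{\mathcal C}e^{\kappa_0x_1}(\beta-m)(\Id-K_\beta)^{-1}\omega_y\,dx .
\end{equation}

\textbf{Step 3: The variation is not always zero.} The map $y\mapsto\omega_y\in\X_s$ is analytic on all of $\mathcal C$, with norm $O(e^{sy_1})$ as $y_1\to+\infty$. So $\varphi$ is analytic, and it is not identically zero because $s<\gamma_0$. Hence $\mathcal O=\{y:y_1<0,\ \varphi(y)\ne0\}$ is open and nonempty.

Suppose that the limit in \eqref{eq:var} vanishes for all $y\in\mathcal O$ and all $h$. Subtracting its limits as $h\to+\infty$ and $h\to-\infty$ gives $\varphi(y)=\varphi(y')$. So $c_1+c_2=0$ for all $h$, which means that $f'$ is symmetric about the point
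\[
\tfrac12\big(u(y)+u(y')\big)=\tfrac12\big(r(y)+r(y')\big).
\]
The nonzero integrable function $f'$ has at most one centre of symmetry. Thus $r(y)+r(y')$ is constant on $\mathcal O$, and then on $\mathcal C$ by analyticity. This constant is $0$ because $r$ decays. So $f'$ is even and $f$ is odd, a contradiction. Therefore $A_0[Q_\varepsilon]\ne0$ for some $(y,h)$ and all small $\varepsilon$, and Theorem~\ref{thm:far} applies.
\end{proof}

\subsection{Slow flicker and travelling rings}

\begin{theorem}\label{thm:slow}
Under assumptions 1--4, let $k=1$, let $f$ be analytic and not linear, and let $P=a\cos(qx_2)$. For almost every $(\mu,a,b,\lambda)$ with $b>0$ and $\lambda<\lambda_c(g)$, the following holds. The set $\mathcal L$ consists of one integer $\ell\ge1$. Unless $f$ is odd and $\ell$ is even, $u^\star$ displays rings of order $\ell$ and exponent $\kappa_{\ell\lambda}$.
\end{theorem}

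If $\nu_*\le\lambda<\lambda_c$, then $\ell=1$. In this window the conclusion therefore holds for odd $f$ as well.

\begin{proof}
Use the coordinates $(\mu,a,B,\lambda)$. Since $k=1$, we have $U=U_0$, and $g$ depends only on $(\mu,B)$. By \eqref{eq:L}, $0\notin\mathcal L$. Two minimizers must be consecutive integers with $\ell\lambda<\nu_*<(\ell+1)\lambda$. In that range $\gamma_{(\ell+1)\lambda}-\gamma_{\ell\lambda}$ is strictly increasing in $\lambda$. So ties occur only on a null set.

Fix $\ell\ge1$. By Theorem~\ref{thm:pole}(ii)--(iii), the open set $\{\gamma_{\ell\lambda}<2\gamma_*\}$ has a nonempty interval of values of $\lambda$ over every $(\mu,a,B)$. It is therefore connected. By Proposition~\ref{prop:an}, $A_\ell$ vanishes on it either identically or on a null set. In view of Theorem~\ref{thm:far} and Proposition~\ref{prop:weak}, it suffices to show that $\rho_\ell$ is not identically zero in $(a,B,\lambda)$.

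With $\theta=\lambda t-\arctan\lambda$, the number $\rho_\ell$ is a nonzero multiple of
\[
\int_0^{2\pi}e^{\psi(\theta)/\lambda}e^{i\ell(\theta-\psi(\theta))}\big(\bar f(a)-f(B\cos\theta)\big)\,d\theta,\qquad
\psi(\theta)=\int_0^\theta\Big(1-\frac{f'(B\cos\theta')}{\bar m}\Big)d\theta' .
\]
Write $f'(s)/f'(0)=1-cs^j+O(s^{j+1})$, with $c\ne0$ and $j\ge1$. Then $\psi=B^j\Psi+O(B^{j+1})$, where $\Psi'=c(\cos^j\theta-\langle\cos^j\rangle)$ and the brackets denote the mean.

Suppose $\rho_\ell\equiv0$. Take $a=0$ and $\lambda=B^j/z$, divide by $B$, and let $B\to0$. We obtain
\begin{equation}\label{eq:I1}
\int_0^{2\pi}e^{z\Psi(\theta)}e^{i\ell\theta}\cos\theta\,d\theta=0\qquad\text{for all }z>0 .
\end{equation}
If $f$ is not odd, then $\bar f$ is not constant, so the coefficient of $\bar f(a)$ vanishes too. The same limit gives
\begin{equation}\label{eq:I0}
\int_0^{2\pi}e^{z\Psi(\theta)}e^{i\ell\theta}\,d\theta=0\qquad\text{for all }z>0 .
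\end{equation}

As $z\to\infty$, the probability measure proportional to $e^{z\Psi}d\theta$ concentrates on the maximum points of $\Psi$. If $j$ is odd, then $f$ is not odd and there is a single maximum point, so \eqref{eq:I0} fails. If $j$ is even, there are exactly two maximum points $\theta_0$ and $\theta_0+\pi$, and $\cos^j\theta_0=\langle\cos^j\rangle>0$. For odd $\ell$, the function $e^{i\ell\theta}\cos\theta$ takes the same nonzero value at both, so \eqref{eq:I1} fails. For even $\ell$, the same is true of $e^{i\ell\theta}$, so \eqref{eq:I0} fails. This gives a contradiction in all the cases claimed.
\end{proof}

\begin{remark}
For $k=1$, $\sigma_2^2=2\sigma_1^2$ and $g=1$, the principal root is given by $e^{\sigma_1^2\kappa_\nu^2/2}=\frac12+\sqrt{-\frac34+i\nu}$. The stationary rings have width $\sqrt{3\pi}\,\sigma_1$, and numerically $\lambda_c\approx0.43$.
\end{remark}

\subsection{The width of the rings}

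The stationary rings obtained above have width $\pi/\eta_0(g)$. It does not depend on the contrast or on the spatial frequency of the fan, and it decreases strictly with $g$ by Theorem~\ref{thm:pole}(iv). For a balanced kernel,
\[
g=\frac\mu{2\pi}\int_0^{2\pi}f'\Big(\frac{b\cos\theta}{\sqrt{1+\lambda^2}}\Big)\,d\theta .
\]
As $\lambda\to\infty$, the width therefore converges to its value without flicker. If $f'$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, the width is nonincreasing in $\lambda$.

This differs from the linear theory of \cite{BP}, where the stripes widen like $\sqrt{\log\lambda}$. The linear response to flicker oscillates at frequency $\lambda$. For $\lambda>\lambda_c$ it decays faster than the stationary wave created by rectification, so the latter governs the far field whenever its amplitude is nonzero.

\subsection{The reverse experiment}

Billock and Tsou also observed that a ring stimulus induces a rotating fan. If $P$ is independent of $x_2$, then so is $u^\star$, by uniqueness. No other choice of $P$ yields an exponentially damped fan in the far field either.

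\begin{proposition}
Under assumptions 1--5, let $s>0$ and suppose that $e^{sx_1}(u^\star-U)$ converges uniformly to a bounded function $\Xi(x_2,t)$ as $x_1\to+\infty$. Then $\Xi=0$.
\end{proposition}

\begin{proof}
We have $r\in\X_s$, and so $Q\in\X_{2s}$. Multiply \eqref{eq:auto}, with $h=r$, by $e^{sx_1}$ and let $x_1\to+\infty$. By dominated convergence, the Fourier coefficients of the time-changed limit satisfy $(1-\hat E_{n,\ell}(s))\,\tilde\Xi_{n,\ell}=0$. Since $s^2-n^2q^2$ is real, $\hat E_{n,\ell}(s)\ne1$ by Theorem~\ref{thm:pole}(i).
\end{proof}

\section{Conclusions and future works}

For analytic firing rates and generic contrasts and couplings, the asymmetry suggested by simulations is exactly what makes \eqref{eq:NF} turn a fan into stationary rings in the far field, when the flicker is absent or fast. The flicker sets the width of the rings through the mean gain. For balanced kernels, slow flicker generically makes them move.

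Several questions remain. Our results are asymptotic and do not locate the first ring. We have not shown that the exceptional set of couplings is empty. For piecewise linear $f$ and the unaltered fan, the amplitude is shown to be nonzero only at weak coupling. For $k>1$ and slow flicker we have the expansion, but not the nonvanishing of its leading term. Finally, a fan induced by a rotationally symmetric stimulus requires a regime in which the periodic state is no longer the only attractor.

\appendix
\section{Technical results}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:pole}]
Rescale space so that $\sigma_1^2/2=p_1:=1-p$ and $\sigma_2^2/2=p_2:=1+p$, with $0<p<1$. Let $c=(\log k)/(2p)\ge0$. For $\kappa=\gamma+i\eta$, set
\[
w=\kappa^2+c=X+iY,\qquad X=\gamma^2-\eta^2+c,\qquad Y=2\gamma\eta .
\]
The open first quadrant in $\kappa$ corresponds to $\{Y>0\}$. We have
\[
W(\kappa)=e^{-p_1c}F(w),\qquad F(w)=e^{p_1w}-e^{p_2w}=-2e^w\sinh(pw).
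\]
On $\R$, the function $F$ attains its maximum $F_c$ at $X_c=-p^{-1}\operatorname{artanh}p<-1$. This point corresponds to an imaginary $\kappa$, so $\max\hat\omega=e^{-p_1c}F_c$. Equation \eqref{eq:disp} becomes
\begin{equation}\label{eq:F}
F(w)=Z(1-i\nu),\qquad Z=e^{p_1c}/g>F_c .
\end{equation}
It has no real solution $w$, which is the first claim of (i).

\medskip
\textbf{Step 1: The principal branch.} The function $\Lambda(t)=\log(t/\sin t)=t^2/6+\cdots$ is a power series in $t^2$ with positive coefficients for $|t|<\pi$. In the strip $0<Y<\pi/p_2$, $\Im F$ vanishes exactly on the curve $\Gamma=\{X=\chi(Y)\}$ and is negative to its right, where
\[
\chi(Y)=\frac1{2p}\log\frac{\sin p_1Y}{\sin p_2Y}=X_c+\frac{\Lambda(p_2Y)-\Lambda(p_1Y)}{2p}.
\]
The series $\chi-X_c=Y^2/3+\cdots$ has positive coefficients. Hence
\begin{equation}\label{eq:chi}
\chi'\ge 2Y/3,\qquad Y\chi'\ge2(\chi-X_c).
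\end{equation}
Moreover $\chi(\pi/2)=0$, and $\chi\to\infty$ as $Y\to\pi/p_2$. On $\Gamma$, the function $F$ equals $\Phi(Y)=e^{p_1\chi}\sin(2pY)/\sin(p_2Y)$, and
\begin{equation}\label{eq:Phi}
\log(\Phi/F_c)=p_1(\chi-X_c)+\Lambda(p_2Y)-\Lambda(2pY).
\end{equation}
Since $p_2>2p$, we have $\Phi'>0$, and $\Phi$ runs from $F_c$ to $+\infty$.

Let $D=\{0<Y<\pi/p_2,\ X\ge\chi(Y)\}$. The identity $F'=p_1F-2pe^{p_2w}$ gives $\Im F'<0$ on $D$. The function $F$ is real on $\partial D$ and tends to infinity at infinity in $D$. So it is a proper local homeomorphism from the interior of $D$ to the lower half-plane, and hence a bijection. For $\nu\ge0$, equation \eqref{eq:F} thus has exactly one solution $w_\nu=X_\nu+iY_\nu$ in $D$, and $w_0\in\Gamma$. It is simple, and it is analytic in $(g,\nu)$ by the inverse function theorem. Define $\kappa_\nu=\sqrt{w_\nu-c}$ in the first quadrant.

\medskip
\textbf{Step 2: Monotonicity along $\Gamma$.} On $\Gamma$,
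\[
\frac{d\kappa}{dY}=\frac{\chi'+i}{2\kappa}=\frac{(\gamma\chi'+\eta)+i(\gamma-\eta\chi')}{2|\kappa|^2}.
\]
We claim that $\eta\chi'>\gamma$. Otherwise $2\eta^2\chi'\le Y$ and $Y\chi'\le2\gamma^2$. By \eqref{eq:chi}, this gives $\eta^2\le3/4$ and $\gamma^2\ge\chi-X_c$. Then
\[
\chi=\gamma^2-\eta^2+c\ge\chi-X_c-3/4>\chi,
\]
which is absurd. So along $\Gamma$, $\gamma$ increases strictly and $\eta$ decreases strictly with $Y$. This gives the monotonicity in (iv). Since $W'(\kappa)\,d\kappa/dY=e^{-p_1c}\Phi'>0$, we also obtain
\begin{equation}\label{eq:ImW}
\Im W'(\kappa)>0\quad\text{on }\Gamma .
\end{equation}

\medskip
\textbf{Step 3: Proof of (ii).} Differentiating \eqref{eq:disp} gives
\[
\partial_\nu\kappa_\nu=-\frac i{gW'},\qquad \partial_\nu^2\kappa_\nu=\frac{W''}{g^2W'^3}.
\]
By \eqref{eq:ImW}, $\partial_\nu\gamma_\nu<0$ at $\nu=0$. At a critical point of $\gamma_\nu$, $W'$ is real. So $\partial_\nu^2\gamma_\nu$ has the sign of the real part of
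\[
\frac{W''}{W'}=\frac1\kappa+2\kappa+2p\,\kappa\coth\big(p(w-X_c)\big).
\]
On $D$ we have $X>X_c$ and $0<pY<\pi/2$, so the hyperbolic cotangent lies in the open fourth quadrant. All three terms therefore have positive real part. Every critical point is thus a strict local minimum, and there is at most one. As $\nu\to\infty$ we have $|F(w_\nu)|\to\infty$, so $X_\nu\to\infty$ and $\gamma_\nu\to\infty$. This proves (ii).

\medskip
\textbf{Step 4: Proof of (iii).} Let $C_j=\cos(p_jY_0/2)\in(0,1)$ for $j=1,2$, and let $\Delta=(2p)^{-1}\log(C_1/C_2)$. By the double-angle formula, $\Delta=\chi(Y_0)-\chi(Y_0/2)<\chi(Y_0)-X_c$. For every real $X$, \eqref{eq:Phi} then gives
\[
\Re F(X+iY_0/2)=C_1e^{p_1\Delta}F(X-\Delta)\le e^{p_1\Delta}F_c<\Phi(Y_0)=Z .
\]
So $Y_\nu\neq Y_0/2$ for all $\nu$, and $Y_\nu>Y_0/2$ by continuity. Also $\partial_\nu X_\nu=Z\,\Im(1/F')>0$. At $\nu=\nu_*$ we have $\gamma_\nu\le\gamma_0$ and $X_\nu\ge X_0$, so $\eta_\nu\le\eta_0$. Therefore
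\[
\gamma_*=\frac{Y_{\nu_*}}{2\eta_{\nu_*}}>\frac{Y_0}{4\eta_0}=\frac{\gamma_0}2 .
\]

\medskip
\textbf{Step 5: Proof of (i).} Fix $\gamma\in(0,\gamma_0]$ and let $\eta$ increase from $0$. Then $X$ decreases and $Y$ increases. So $w$ starts in $D$, crosses $\Gamma$ at a single point $w^\dagger$, and remains outside $D$ afterwards. By Step 2, $F(w^\dagger)\le Z$. We show that $|F(w)|<F(w^\dagger)$ after the crossing. This implies that all roots with $0<\gamma\le\gamma_0$ and $\eta>0$ lie in $D$, and (i) then follows from Step 1 and complex conjugation.

Let $S(Y)=\sin^2\big(\min\{pY,\pi/2\}\big)$, which is a $C^1$ function. Then
\[
|F(w)|^2=4e^{2X}(\sinh^2pX+\sin^2pY)\le J(w):=4e^{2X}\big(\sinh^2pX+S(Y)\big),
\]
with equality near $\Gamma$. Using $\partial_\eta=-2\eta\,\partial_X+2\gamma\,\partial_Y$, we find
\[
\partial_\eta J=-16\,\eta\,e^{2X}S(Y)\,\Theta,\qquad \Theta=1+\frac{N(X)}{S(Y)}-\frac{\zeta(Y)}{2\eta^2},
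\]
where
\[
N(X)=\sinh pX\,(\sinh pX+p\cosh pX),\qquad \zeta(Y)=\frac{YS'(Y)}{2S(Y)} .
\]
The function $\zeta$ equals $pY\cot pY$ for $pY<\pi/2$ and vanishes afterwards. So it is nonincreasing, with values in $[0,1]$. On $\Gamma$ we have $\partial_\eta\log|W|=-\Im(W'/W)<0$ by \eqref{eq:ImW}, and hence $\Theta>0$. It remains to prove that $\Theta>0$ on $\{Y>0\}\setminus D$. There are three cases.

\begin{itemize}
\item If $X\le X_c$, then $N\ge0$ and $\eta^2\ge-X>1$. So $\Theta>0$.
\item If $X_c<X\le0$, then $N\le0$. At fixed $X$, both $S$ and $\eta$ are nondecreasing in $Y$, and therefore so is $\Theta$. The point $w$ lies vertically above a point of $\Gamma$, so $\Theta>0$.
\item If $X>0$, then $Y>\pi/2$ because $\chi(\pi/2)=0$. We have $N\ge p^2(X^2+X)$, $S\le p^2Y^2$, and
\[
\frac{Y^2}{2\eta^2}=2\gamma^2=|w-c|+X-c\le|w|+X .
\]
Hence $Y^2\Theta\ge|w|^2-|w|>0$.
\end{itemize}
Thus $J$ decreases strictly after the crossing, and $|F(w)|^2\le J(w)<J(w^\dagger)=F(w^\dagger)^2$.

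\medskip
\textbf{Step 6: The limits.} Let $g\to0$ with $\nu$ fixed. Then $X_\nu\to\infty$ while $Y_\nu$ stays bounded. So $\gamma_\nu\to\infty$, $\eta_\nu\to0$, and $|W(\kappa_\nu)|=(k+o(1))e^{\sigma_2^2\gamma_\nu^2/2}$. This gives the formula in (v). For each $\nu>0$ it shows that $\gamma_\nu>\gamma_0$ when $g$ is small, so $\lambda_c\to0$. Also $\gamma_*^2\ge X_{\nu_*}-c\ge X_0-c=\gamma_0^2-\eta_0^2$, so $\gamma_*/\gamma_0\to1$.

Finally let $g\to1/\max\hat\omega$. Then $w_0\to X_c$, so $\gamma_0\to0$. For fixed $\nu>0$, $w_\nu$ tends to an interior point of $D$, so $\gamma_\nu$ has a positive limit. Hence $\lambda_c\to0$ at this end too. Since $\partial_\nu\gamma_\nu>0$ at $\nu=\lambda_c$, the function $\lambda_c$ is continuous in $g$. It is therefore bounded, which completes the proof of (iv).
\end{proof}

\end{document}
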